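\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}

\title{\bf\Large Limits of Partial Identification Using Two Invalid Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two proxies of an unmeasured confounder can be informative even when neither obeys its usual exclusion restriction. Ghassami, Zhang, Shpitser and Tchetgen Tchetgen bounded the effect of treatment on the treated when such proxies are conditionally independent and admit non-negative bridge functions. We determine how far their bounds can be improved in polynomial time, for finite-valued proxies and covariates, an outcome in $[0,1]$, and bridge functions assumed in the control arm. We give linear programming bounds that are never wider than theirs and can be narrower by an arbitrarily large factor. Whatever the number of proxy levels, the new bounds are at most $25/\sigma$ times as wide as the sharp identified set, where $\sigma$, assumed positive, is an observable measure of outcome variation within proxy cells. The order $1/\sigma$ is optimal: unless $\mathrm{P}=\mathrm{NP}$, for every $0<\sigma_0\le 1/2000$, no polynomial-time method attains the factor $1/(25\sigma_0)$ on all laws with $\sigma\ge\sigma_0$. The proof constructs strictly positive laws with a binary outcome for which it is NP-hard to tell whether the effect is nearly point identified or nearly unrestricted. On the nearly identified laws, polynomially many observations suffice for a short honest confidence interval. Yet, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time honest interval is nearly vacuous on infinitely many of them.
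\end{abstract}

\section{Introduction}

Proximal causal inference corrects for an unmeasured confounder by means of two proxies \citep{miao2018,tchetgen2020}. Its identification results need completeness conditions and exclusion restrictions: given the confounders, one proxy must be unrelated to the treatment and the other unrelated to the outcome within each arm. \citet{ghassami2023} developed bounds that dispense with completeness. Their Theorem 3 also dispenses with both exclusion restrictions, and asks only that the two proxies be conditionally independent and admit non-negative bridge functions. They do not address whether this result is sharp. There is reason to expect that it is not, because its bounds widen as the proxies become more strongly associated, which is what happens when both measure the confounder well.

General methods do not say how much is lost. Sharp causal bounds are linear programs in the instrumental variable model \citep{balke1997} and in certain other graphs \citep{bellot2026}, and polynomial programs in general discrete models \citep{duarte2024}. Linear relaxations give outer bounds for nonlinear problems \citep{finkelstein2020,zeitler2022}, and \citet{zhang2022} uses branch and bound for a proxy with a partly known error mechanism. On the negative side, \citet{zaffalon2020} prove that bounding causal queries is NP-hard in polytree models with a growing number of variables, and \citet{boushehrian2026} study the limits of sharp analytical bounds with an instrument. For two invalid proxies, we know of no earlier improvement on \citet{ghassami2023}, no guarantee relative to the sharp bounds, and no hardness result.

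In this paper we give matching upper and lower bounds on what can be achieved in polynomial time. We take finite-valued proxies and an outcome in $[0,1]$, and we assume bridge functions in the arm whose potential outcome is being bounded. Section \ref{sec:lp} introduces linear programming bounds that lie inside the earlier ones. Section \ref{sec:approx} shows that they are within a factor $25/\sigma$ of sharp whenever an observable overlap parameter $\sigma$ is positive. The earlier bounds have no such guarantee, even for binary variables. Section \ref{sec:hard} shows that the order $1/\sigma$ cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. This holds with four observed variables whose full probability table is given. Section \ref{sec:inf} draws the consequence for confidence intervals. All proofs are in the Appendix.

\section{Partial Identification Using a Linear Program}
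\label{sec:lp}

Let $A\in\{0,1\}$ be the treatment and $Y\in[0,1]$ the outcome. The covariate $X$ and the proxies $W\in\mathcal W$ and $Z\in\mathcal Z$ take finitely many values. The unobserved confounder $U$ takes values in an arbitrary standard Borel space. We fix $a\in\{0,1\}$ and study
\[
\theta=\E[Y^{(a)}\mid A=1-a].
\]
For $a=0$, the effect of the treatment on the treated (ETT) is $\E[Y\mid A=1]-\theta$.

\begin{assumption}
\label{ass:usual}
For each $a'\in\{0,1\}$, we have $Y^{(a')}\independent A\mid\{X,U\}$, $p(A=a'\mid X,U)>0$, and $Y=Y^{(a')}$ on the event $A=a'$.
\end{assumption}

\begin{assumption}
\label{ass:proxy}
We have $W\independent Z\mid\{A,X,U\}$, and there are non-negative functions $h$ and $q$ for which, almost surely,
\begin{align*}
\E[h(W,X)\mid A=a,X,U]&=\E[Y\mid A=a,X,U],\\
\E[q(Z,X)\mid A=a,X,U]&=\frac{p(U\mid A=1-a,X)}{p(U\mid A=a,X)}.
\end{align*}
\end{assumption}

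The last ratio is a Radon--Nikodym derivative. The sharp identified set $\Theta$ consists of the values of $\theta$ under all full-data laws that satisfy both assumptions and reproduce the observed law. We write $|\Theta|=\sup\Theta-\inf\Theta$.

\citet{ghassami2023} state the bridge equations for both arms, although their bound on $\theta$ uses only arm $a$. Let $\Theta_2\subseteq\Theta$ be the identified set when the equations are also imposed with $a$ and $1-a$ exchanged. Our validity and hardness results cover both sets. The approximation guarantee of Section \ref{sec:approx} is relative to $\Theta$.

\begin{remark}
Both conditional independences hold in the graph in which $X$ and $U$ affect $A,W,Z,Y$, the treatment affects $W,Z,Y$, and both proxies affect $Y$. If $Z$ is instead a cause of both $A$ and $Y$, then exchangeability given $\{X,U\}$ does not follow from the graph. Like \citet{ghassami2023}, we take it as an assumption.
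\end{remark}

\subsection{The Identified Set}

We omit $X$ except in Corollary \ref{cor:X}. Let $P$ be the law of $(Y,W,Z)$ given $A=a$. \emph{From now on, probabilities and expectations that do not mention $A$ are conditional on $A=a$.} Proxy levels of probability zero are discarded. Define
\[
\mu(w)=\E[Y\mid W=w],\qquad Th(z)=\E[h(W)\mid Z=z].
\]
Let $\mathcal H(P)$ be the set of functions $h\ge0$ for which $P$ extends to a law of $(U,Y,W,Z)$ with
\begin{equation}
\label{eq:H}
W\independent Z\mid U,\qquad \E[Y-h(W)\mid U]=0.
\end{equation}
The choice $U=W$ shows that $\mu\in\mathcal H(P)$.

\begin{proposition}
\label{prop:set}
The set $\Theta$ is an interval, with endpoints
\[
\inf_{h\in\mathcal H(P)}\min_z Th(z)\qquad\text{and}\qquad\sup_{h\in\mathcal H(P)}\max_z Th(z).
\]
\end{proposition}

The problem is therefore to understand which outcome bridge functions are compatible with the data. \citet{ghassami2023} use only the facts $h\ge0$ and $\E[h(W)]=\E[Y]$, together with the range of $Y$, and obtain
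\begin{equation}
\label{eq:old}
\E[Y]\min_{w,z}\frac{p(w,z)}{p(w)p(z)}\ \le\ \theta\ \le\ \min\Big\{1,\ \E[Y]\max_{w,z}\frac{p(w,z)}{p(w)p(z)}\Big\}.
\end{equation}

\subsection{The New Bounds}

Consider the following linear constraints on a pair of functions $h(w)$ and $\nu(w,z)$:
\begin{equation}
\label{eq:lp}
h\ge0,\qquad 0\le\nu\le1,\qquad \E[\nu(W,Z)\mid W]=\mu(W),\qquad \E[\nu(W,Z)\mid Z]=Th(Z).
\end{equation}
Let $\theta_L$ and $\theta_U$ be the minimum and the maximum of $Th(z)$ over all $z$ and all solutions of \eqref{eq:lp}. Computing them takes $2|\mathcal Z|$ linear programs, each in $|\mathcal W|(1+|\mathcal Z|)$ variables.

\begin{theorem}
\label{thm:lp}
The following statements hold.
\begin{itemize}
\item[\bf(a)] Every $h\in\mathcal H(P)$ satisfies \eqref{eq:lp} for some $\nu$. Hence, under Assumptions \ref{ass:usual} and \ref{ass:proxy}, $\theta_L\le\theta\le\theta_U$.
\item[\bf(b)] The interval $[\theta_L,\theta_U]$ lies inside the bounds \eqref{eq:old}.
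\item[\bf(c)] Every valid closed interval that depends on $P$ only through $p(w,z)$ and $\mu$ contains $[\theta_L,\theta_U]$.
\item[\bf(d)] For every solution of \eqref{eq:lp}, every $z$, and every $S\subseteq\mathcal W$,
\[
\big|Th(z)-\E[Y\mid Z=z]\big|\le\frac{P\big(I(Z=z)\ne I(W\in S)\big)}{p(z)},
\]
where $I(\cdot)$ denotes an indicator.
\end{itemize}
\end{theorem}

\begin{remark}
Part (d) limits the cost of invalidity by the error in predicting $Z$ from $W$. If $Z$ is a function of $W$, the bounds become $\min_z\E[Y\mid Z=z]$ and $\max_z\E[Y\mid Z=z]$. These are the bounds that \citet[Theorem 2]{ghassami2023} obtain for a valid treatment confounding proxy.
\end{remark}

\begin{remark}
\label{rem:example}
Let $W$ and $Z$ be fair bits that differ with probability $\eta\le1/4$, and let $Y$ be an independent fair bit. Then \eqref{eq:old} is $[\eta,1-\eta]$, whereas part (d) gives $[\theta_L,\theta_U]\subseteq[1/2-\eta,1/2+\eta]$. At $\eta=0.05$, the interval $[0.05,0.95]$ is thus reduced to at most $[0.45,0.55]$. The ratio of the widths diverges as $\eta\to0$.
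\end{remark}

\section{Distance from the Sharp Bounds}
\label{sec:approx}

By Theorem \ref{thm:lp}(c), any further gain must use more of the joint law of $(Y,W,Z)$. We now limit this gain. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and define the \emph{outcome overlap}
\[
\sigma=\min_{(w,z):\,p(w,z)>0}\ \min\Big\{\E\big[(Y-\mu(w))^+\mid w,z\big],\ \E\big[(Y-\mu(w))^-\mid w,z\big]\Big\}.
\]
It is positive when every occupied cell $(w,z)$ has outcomes on both sides of $\mu(w)$. For a binary outcome with $l\le p(Y=1\mid w,z)\le u$ in all occupied cells, we have $\sigma\ge l(1-u)$.

\begin{theorem}
\label{thm:approx}
If $\sigma>0$, then
\[
\inf\Theta-\frac{12}{\sigma}|\Theta|\ \le\ \theta_L\ \le\ \theta_U\ \le\ \sup\Theta+\frac{12}{\sigma}|\Theta|.
\]
In particular, $\theta_U-\theta_L\le(25/\sigma)|\Theta|$, and $\theta$ is point identified if and only if $\theta_L=\theta_U$.
\end{theorem}

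The factor does not involve the number of proxy levels, the smallest cell probability, or the association between the proxies. No guarantee of this kind holds for \eqref{eq:old}, since Remark \ref{rem:example} has $\sigma=1/4$ for every $\eta$.

A solution $h$ of \eqref{eq:lp} can be very large on rare levels of $W$, so it cannot be treated as a small perturbation of $\mu$. The proof instead writes
\[
\frac{\sigma}{8}(h-\mu)=(h_1-h_2)+\frac12(h_3-h_4),\qquad h_1,\dots,h_4\in\mathcal H(P).
\]
Each $h_i$ comes from an explicit confounder that records $W$ for some units and $Z$ for the others.

\begin{corollary}
\label{cor:X}
With a finite-valued covariate, compute $\theta_L(x)$, $\theta_U(x)$ and $\sigma(x)$ in each stratum. Under Assumptions \ref{ass:usual} and \ref{ass:proxy},
\[
\E[\theta_L(X)\mid A=1-a]\le\theta\le\E[\theta_U(X)\mid A=1-a].
\]
These bounds lie inside those of \citet[Theorem 3]{ghassami2023}. If $\min_x\sigma(x)>0$, their width is at most $25|\Theta|/\min_x\sigma(x)$. For $a=0$, the resulting bounds on the ETT have the same guarantee.
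\end{corollary}

\section{Limits on Further Improvement}
\label{sec:hard}

We next show that the dependence on $\sigma$ is unavoidable for every polynomial-time method. By a \emph{formula} we mean a Boolean formula in conjunctive normal form with at most three literals per clause and at most three occurrences of each variable. Satisfiability of such formulas is NP-complete \citep{tovey1984}. Let $N$ be the number of variables plus the number of clauses.

\begin{theorem}
\label{thm:hard}
Given a formula $\varphi$ and a rational $\delta\in(0,10^{-3}]$, one can construct in polynomial time the rational probability table of a law of $(A,Y,W,Z)$ with the following properties. The outcome is binary, $p(A=a)=1/2$, $\sigma\ge\delta/2$, and every entry of the table is at least an inverse polynomial in $N/\delta$. Moreover:
\begin{itemize}
\item[\bf(a)] If $\varphi$ is satisfiable, then $[2\delta,1-2\delta]\subseteq\Theta_2\subseteq\Theta$.
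\item[\bf(b)] If $\varphi$ is unsatisfiable, then $\Theta_2\subseteq\Theta\subseteq[1-10\delta,1]$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:hard}
Fix $\sigma_0\in(0,1/2000]$. Suppose that a polynomial-time algorithm, given any strictly positive rational table with a binary outcome and $\sigma\ge\sigma_0$, returns an interval that contains $\Theta_2$ and has length at most $|\Theta|/(25\sigma_0)$. Then $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

Thus, if $\mathrm{P}\ne\mathrm{NP}$, the best factor attainable in polynomial time on laws with $\sigma\ge\sigma_0$ lies between $1/(25\sigma_0)$ and $25/\sigma_0$. Since $\Theta_2\subseteq\Theta$, the lower bound also applies to approximating $\Theta_2$.

\begin{remark}
The hardness comes from a threshold at $h(w)=1$. Below it, the residual $Y-h(w)$ takes both signs, and units with $W=w$ can offset one another within a stratum of $U$. Above it, all their residuals are negative and must be offset by other levels of $W$, however small the excess over one. This acts like a fixed charge in the sense of \citet{hirsch1968}, and it lets the levels of $W$ encode Boolean choices.
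\end{remark}

\section{Consequences for Inference}
\label{sec:inf}

Consider possibly randomized procedures that map the proxy alphabets and $n$ independent observations of $(A,Y,W,Z)$, with $Y$ binary, to an interval. Call a procedure \emph{honest} if it covers $\theta$ with probability at least $0.95$, for every $n$ and every full-data law satisfying Assumptions \ref{ass:usual} and \ref{ass:proxy}. The laws of Theorem \ref{thm:hard} separate what the data determine from what can be computed from the data.

\begin{corollary}
\label{cor:ci}
Fix a rational $\delta\in(0,10^{-3}]$, and sample from the law that Theorem \ref{thm:hard} assigns to $\varphi$.
\begin{itemize}
\item[\bf(a)] There are an honest procedure and a polynomial $n_0$ such that, for every unsatisfiable $\varphi$ and every $n\ge n_0(N)$, the interval has length at most $10\delta$ with probability at least $0.9$.
\item[\bf(b)] Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every polynomial-time honest procedure and every polynomial sample size $n(N)$, there are infinitely many unsatisfiable $\varphi$ for which the interval contains $[2\delta,1-2\delta]$ with probability greater than $0.8$.
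\end{itemize}
\end{corollary}

\section{Conclusion}

For two finite-valued invalid proxies and a bounded outcome, a small linear program improves the known bounds by a factor that can be arbitrarily large. Under outcome overlap $\sigma$, it is within a factor of order $1/\sigma$ of the sharp bounds, and no polynomial-time method has a better order unless $\mathrm{P}=\mathrm{NP}$. We have not optimized the constants. The hardness result needs a growing number of proxy levels, so it does not preclude exact computation for small alphabets. When bridge functions are assumed in both arms, the new bounds remain valid and can be combined to bound the average treatment effect. We have not proved an approximation guarantee for that smaller model.

\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix
\section*{Proofs}

We call the levels of $W$ rows and the levels of $Z$ columns. For a given $h$ we write $R=Y-h(W)$, and $\E[f;E]$ means $\E[fI(E)]$.

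\begin{proof}[Proof of Proposition \ref{prop:set}]
Under the assumptions, the outcome bridge function belongs to $\mathcal H(P)$. Put $\rho(U)=p(U\mid A=1-a)/p(U\mid A=a)$. As in the proof of Theorem 3 of \citet{ghassami2023},
\begin{equation}
\label{eq:theta}
\theta=\E\big[\rho(U)\E[Y\mid U]\big]=\E\big[\E[q(Z)\mid U]\,\E[h(W)\mid U]\big]=\E[q(Z)h(W)]=\E[q(Z)Th(Z)].
\end{equation}
Since $q\ge0$ and $\E[q(Z)]=\E[\rho(U)]=1$, we get $\min_zTh(z)\le\theta\le\max_zTh(z)$.

Conversely, let $h\in\mathcal H(P)$, and let a law of $(U',Y,W,Z)$ witness \eqref{eq:H}. Take $q>0$ with $\E[q(Z)]=1$, and put $\rho(U')=\E[q(Z)\mid U']$. Build a full-data law as follows.
\begin{itemize}
\item Draw $A$ from its observed law. Draw $U'$ from its law under the witness if $A=a$, and from that law reweighted by $\rho$ otherwise.
\item Independently draw $V$ from the observed law of $(Y,W,Z)$ given $A=1-a$. Put $U=(U',V)$.
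\item If $A=a$, draw $(Y,W,Z)$ from the witness given $U'$. Otherwise set $(Y,W,Z)=V$.
\item Set $Y^{(A)}=Y$. Draw $Y^{(1-A)}$ from the conditional law of $Y$ given $U$ in the other arm.
\end{itemize}
This reproduces the observed law. Positivity holds because $0<\rho<\infty$, and the last step gives consistency and exchangeability. The proxies are independent given $U$ in each arm. The density ratio of $U$ is $\rho(U')$, so both bridge equations hold.

By \eqref{eq:theta}, varying $q$ shows that $\Theta$ contains the relative interior of $[\min_zTh(z),\max_zTh(z)]$. Each of these relative interiors contains $\E[Y]$, which corresponds to $q=1$. Their union is therefore an interval, and $\Theta$ lies between this union and its closure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
For (a), let $U$ witness \eqref{eq:H}. Put $m=\E[Y\mid U,W]$ and $\nu(W,Z)=\E[m\mid W,Z]$. Then $0\le\nu\le1$ and $\E[\nu\mid W]=\mu(W)$. The variable $m-h(W)$ is a function of $(U,W)$, so conditional independence gives
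\[
\E[m-h(W)\mid U,Z]=\E[m-h(W)\mid U]=\E[R\mid U]=0.
\]
Hence $\E[\nu\mid Z]=Th(Z)$. Proposition \ref{prop:set} now gives the bounds.

For (b), the constraints imply $0\le Th\le1$ and $\E[h(W)]=\E[\nu]=\E[Y]$. The claim follows from $h\ge0$ and
\[
Th(z)=\sum_wh(w)p(w)\frac{p(w,z)}{p(w)p(z)}.
\]

For (c), take a solution $(h,\nu)$. Let $P'$ have the same law of $(W,Z)$ as $P$, and let $Y$ be Bernoulli with mean $\nu(W,Z)$ given $(W,Z)$. Then $P'$ has the same $\mu$, and $U=Z$ shows that $h\in\mathcal H(P')$. By Proposition \ref{prop:set}, a closed interval valid at $P'$ contains every $Th(z)$.

For (d), use $\E[\nu-Y\mid W]=0$ to write
\[
p(z)\big\{Th(z)-\E[Y\mid Z=z]\big\}=\E\big[(\nu-Y)\{I(Z=z)-I(W\in S)\}\big],
\]
and note that $|\nu-Y|\le1$.
\end{proof}

The next two lemmas construct elements of $\mathcal H(P)$. Let $\gamma(w,z)$ be a function on the occupied cells, and put $h_\gamma(w)=\mu(w)-\E[\gamma\mid W=w]$. We call $\gamma$ \emph{admissible in row $w$} if $h_\gamma(w)\ge0$ and, in every occupied cell of that row,
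\begin{equation}
\label{eq:adm}
-\E\big[(Y-h_\gamma(w))^-\mid w,z\big]\ \le\ \gamma(w,z)\ \le\ \E\big[(Y-h_\gamma(w))^+\mid w,z\big].
\end{equation}
This property involves only the values of $\gamma$ in row $w$.

\begin{lemma}
\label{lem:build}
If $\gamma$ is admissible in every row and $\E[\gamma\mid Z]=0$, then $h_\gamma\in\mathcal H(P)$.
\end{lemma}

\begin{proof}
Take $h=h_\gamma$. We construct $B\in\{0,1\}$ with $\E[BR\mid W,Z]=\gamma(W,Z)$. In a cell with $\gamma>0$, set $B=1$ with probability $\gamma/\E[R^+\mid w,z]$ when $R>0$. In a cell with $\gamma<0$, set $B=1$ with probability $-\gamma/\E[R^-\mid w,z]$ when $R<0$. Set $B=0$ in all other cases. By \eqref{eq:adm}, these probabilities are at most one.

Let $U=(1,Z)$ if $B=1$, and $U=(0,W)$ if $B=0$. Given $U$, one proxy is constant, so $W\independent Z\mid U$. Moreover,
\[
\E[BR\mid Z]=\E[\gamma\mid Z]=0,\qquad \E[(1-B)R\mid W]=\mu(W)-h(W)-\E[\gamma\mid W]=0.
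\]
Together these say that $\E[R\mid U]=0$.
\end{proof}

\begin{lemma}
\label{lem:row}
Fix a row $w$.
\begin{itemize}
\item[\bf(a)] If $|\gamma|\le\sigma/2$ in row $w$, then $\gamma$ is admissible in that row.
\item[\bf(b)] For every $d\ge0$, there are $\gamma_1$ and $\gamma_2$, admissible in row $w$, such that $|\gamma_1|\le d$, $|\gamma_2|\le d$ and $\gamma_2-\gamma_1=d$ throughout the row.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), $|h_\gamma(w)-\mu(w)|\le\sigma/2$. Both expectations in \eqref{eq:adm} are therefore at least $\sigma/2$. Also, $Y\ge0$ implies $\mu(w)\ge\E[(Y-\mu(w))^-\mid w,z]\ge\sigma$, so $h_\gamma(w)\ge0$.

For (b), let $Y_b=\min\{\max\{Y,b\},b+d\}$. The function $b\mapsto\E[Y_b\mid W=w]$ is continuous. It is at most $\mu(w)$ at $b=0$ and at least $\mu(w)$ at $b=\mu(w)$. Choose $b\ge0$ at which it equals $\mu(w)$, and put
\[
\gamma_2(w,z)=\E[Y_b-b\mid w,z]\in[0,d],\qquad \gamma_1(w,z)=\gamma_2(w,z)-d\in[-d,0].
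\]
Then $h_{\gamma_2}(w)=b$ and $h_{\gamma_1}(w)=b+d$. Condition \eqref{eq:adm} follows from $Y_b-b\le(Y-b)^+$ and $b+d-Y_b\le(Y-b-d)^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $(h,\nu)$ solve \eqref{eq:lp}. Put $t=\sigma/8$ and $S=\{w:h(w)>2\}$, and let
\[
e(z)=\E[h(W)I(W\in S)\mid Z=z],\qquad \pi(z)=P(W\notin S\mid Z=z).
\]
Since $h\ge0$ and $Th\le1$, we have $0\le e(z)\le1$ and $\pi(z)\ge1/2$.

In each row $w\in S$, take $\gamma_1$ and $\gamma_2$ from Lemma \ref{lem:row}(b) with $d=th(w)$. In the other rows, put
\[
\gamma_i(w,z)=-\frac{\E[\gamma_i(W,Z)I(W\in S)\mid Z=z]}{\pi(z)},\qquad i=1,2.
\]
Then $\E[\gamma_i\mid Z]=0$. Outside $S$, we have $|\gamma_i|\le te(z)/\pi(z)\le2t$, so Lemma \ref{lem:row}(a) applies there. Thus $\gamma_1$ and $\gamma_2$ are admissible in every row.

Next let $\gamma_3=t(\nu-h)+\gamma_2-\gamma_1$ and $\gamma_4=-\gamma_3$. By \eqref{eq:lp}, $\E[\gamma_3\mid Z]=0$. The large values of $h$ cancel:
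\[
\gamma_3(w,z)=
\begin{cases}
t\,\nu(w,z), & w\in S,\\
t\,\{\nu(w,z)-h(w)-e(z)/\pi(z)\}, & w\notin S.
\end{cases}
\]
Hence $|\gamma_3|\le4t=\sigma/2$, and $\gamma_3$ and $\gamma_4$ are also admissible in every row. By Lemma \ref{lem:build}, all four functions $h_i=h_{\gamma_i}$ belong to $\mathcal H(P)$.

Taking expectations given $W$ in the definition of $\gamma_3$ gives $(h_4-h_3)/2=t(\mu-h)+h_1-h_2$, that is,
\[
t(h-\mu)=(h_1-h_2)+\tfrac12(h_3-h_4).
\]
By Proposition \ref{prop:set}, $T\mu(z)$ and each $Th_i(z)$ lie in the closure of $\Theta$. Applying $T$ therefore gives
\[
|Th(z)-T\mu(z)|\le\frac{3}{2t}|\Theta|=\frac{12}{\sigma}|\Theta|.
\]
This proves the displayed inequalities of the theorem. The remaining claims follow from $1+24/\sigma\le25/\sigma$ and $\Theta\subseteq[\theta_L,\theta_U]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:X}]
The assumptions restrict each stratum separately, and full-data laws for the strata can be combined freely. Thus $\Theta=\sum_xp(x\mid A=1-a)\Theta(x)$ as a sum of intervals, and their lengths add with the same weights. Apply Theorems \ref{thm:lp} and \ref{thm:approx} in each stratum and average. The averaged endpoints lie in $[0,1]$ and between the averages of the untruncated endpoints in \eqref{eq:old}. This gives the comparison with \citet{ghassami2023}.
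\end{proof}

The lower bound must rule out every confounder, including those not of the form used in Lemma \ref{lem:build}. The following inequality serves this purpose.

\begin{lemma}
\label{lem:box}
Let $h\in\mathcal H(P)$ with $|R|\le\bar R$. Let $\mathcal S$ be a set of cells with $P((W,Z)\notin\mathcal S)\le\varepsilon$. Fix a column $z$, let $\mathcal W_z=\{w:(w,z)\in\mathcal S\}$, and take $C\subseteq\mathcal W_z$. Let $\mathcal Z_C=\{z':(w,z')\in\mathcal S\text{ for some }w\in C\}$. Then
\[
\E[R^-;W\in C,Z=z]\le\E[R^+;W\in\mathcal W_z,Z\in\mathcal Z_C]+\bar R\sqrt\varepsilon.
\]
The same inequality holds with $R^+$ and $R^-$ exchanged.
\end{lemma}

\begin{proof}
Let $Q$ be the conditional law given $U=u$. Under $Q$, the pair $(W,Z)$ has a product law $\alpha\otimes\beta$, and $\E_Q[R^-]=\E_Q[R^+]$. Put $E=C\times\{z\}$ and $F=\mathcal W_z\times\mathcal Z_C$.

The difference $\E_Q[R^-;E]-\E_Q[R^+;F]$ is at most $\bar RQ(E)$. It is also at most $\E_Q[R^+;F^c]\le\bar RQ(F^c)$. Hence it is at most $\bar R\{Q(E)Q(F^c)\}^{1/2}$. Now
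\[
Q(E)Q(F^c)\le\alpha(C)\beta(z)\{\alpha(\mathcal W_z^c)+\beta(\mathcal Z_C^c)\}\le\alpha(\mathcal W_z^c)\beta(z)+\alpha(C)\beta(\mathcal Z_C^c)\le Q(\mathcal S^c),
\]
because $\mathcal W_z^c\times\{z\}$ and $C\times\mathcal Z_C^c$ are disjoint subsets of $\mathcal S^c$. Average over $u$ and apply Jensen's inequality. The argument is symmetric in the two signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{Step 1: The law.} Let $J$ consist of a symbol $0$ and the two literals of each variable. Let $\mathcal C$ consist of the variables and the clauses. The rows and columns are as follows.
\begin{itemize}
\item Each $j\in J$ has two rows, a \emph{gate} $g_j$ and a \emph{relay} $r_j$, and one column $m_j$.
\item Each $c\in\mathcal C$ has one row, an \emph{anchor} $s_c$, and two columns $c$ and $\bar c$.
\item There is one further column $z^*$.
\end{itemize}
Put $K=2N/\delta^2$ and $M=4/(5\delta)$. Assign the following masses and means of the binary outcome, and give all other cells mass zero.
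\begin{center}
\begin{tabular}{l|l|c|c}
Cell & Present for & Mass & Mean of $Y$\\\hline
$(g_j,m_j)$ & $j\in J$ & $4K$ & $1-\delta$\\
$(r_j,m_j)$ & $j\in J$ & $K$ & $1-\delta$\\
$(s_c,c)$ & $c\in\mathcal C$ & $M$ & $1-\delta$\\
$(s_c,\bar c)$ & $c\in\mathcal C$ & $8M$ & $1-\delta$\\
$(g_\ell,c)$ & each literal $\ell$ of a variable $c$ & $1$ & $1/2$\\
$(g_0,c)$ & each clause $c$ & $2$ & $1/2$\\
$(r_\ell,c)$ & each literal $\ell$ in a clause $c$ & $1$ & $1-\delta$\\
$(r_0,z^*)$ & & $1$ & $1-\delta$
\end{tabular}
\end{center}
Let $\Lambda$ be the total mass, which is bounded by a polynomial in $N/\delta$. Let $P_0$ be the normalized law, and write $\langle f;E\rangle=\Lambda\E_{P_0}[f;E]$. Every row and column has mass at least one. For each $j$, the rows $g_j$ and $r_j$ together have mass at most $2N$ outside column $m_j$.

Let $\Pi$ be the product of the three marginals of $P_0$, and put
\[
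\varepsilon=\Big(\frac{\delta}{6\Lambda^2}\Big)^2,\qquad P_\varphi=\Big(1-\frac\varepsilon4\Big)P_0+\frac\varepsilon4\Pi.
\]
Then $\|P_\varphi-P_0\|_1\le\varepsilon/2$. The observed law has $p(A=a)=1/2$ and equals $P_\varphi$ in arm $a$. In arm $1-a$, the variables $Y,W,Z$ are independent, and $Y$ and $W$ are uniform. There, $Z=z^*$ with probability $\delta$, and otherwise $Z$ is uniform on the remaining columns.

The table is computable in polynomial time. Every entry of $P_\varphi$ is at least $\varepsilon\delta/(4\Lambda^2)$, and the entries in the other arm are also at least inverse polynomial. Every cell mean of $P_\varphi$ lies in $[1/2,1-\delta]$, so $\sigma\ge\delta/2$. The cells of $P_0$ with mean $1/2$ have total mass $2N\le\Lambda\delta^2$, so $\E[Y]\ge1-2\delta$ under both $P_0$ and $P_\varphi$.

\medskip
\emph{Step 2: Satisfiable formulas.} We apply Lemma \ref{lem:build} to $P_0$, writing $\Gamma$ for $\gamma$ times the cell mass. It suffices to find $h\ge0$ and $\Gamma$ such that every column of $\Gamma$ sums to zero, row $w$ sums to $\langle R;W=w\rangle$, and
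\[
-\langle R^-;(w,z)\rangle\le\Gamma(w,z)\le\langle R^+;(w,z)\rangle\quad\text{in every cell.}
\]
Fix a satisfying assignment, and choose a true literal $\ell(c)$ in each clause $c$. Call $j\in J$ \emph{active} if it is $0$ or a true literal. For inactive $j$, set $h=\mu$ and $\Gamma=0$ in rows $g_j$ and $r_j$.

For active $j$, set $h(r_j)=\delta$. Row $r_j$ has $n_j\le3$ cells outside column $m_j$, each with $\langle R^+;\cdot\rangle=(1-\delta)^2\ge3/4$. On these cells, put $\Gamma(r_j,c)=3/4$ if $c$ is a clause with $\ell(c)=j$, and $\Gamma=0$ otherwise. Choose $D_j=\Gamma(r_j,m_j)$ so that the row has the required sum $(K+n_j)(1-2\delta)$. Since $1-2\delta\ge3/4$ and $K\delta^2=2N\ge4$,
\[
K(1-2\delta)\le D_j\le K(1-2\delta)+3\le K(1-\delta)^2=\langle R^+;(r_j,m_j)\rangle.
\]

For active $j$, also set $h(g_j)=1-\delta+D_j/(4K)$, which lies in $(1,5/4]$. Put $\Gamma(g_j,z)=\langle R;(g_j,z)\rangle$ throughout that row. The row and cell conditions then hold automatically. Moreover $\Gamma(g_j,m_j)=-D_j$, so column $m_j$ sums to zero.

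In a column $c\in\mathcal C$, the entries defined so far sum to $-S_c$, where
\[
S_c=
\begin{cases}
h(g_\ell)-1/2, & c\text{ a variable with true literal }\ell,\\
2h(g_0)-1-3/4, & c\text{ a clause.}
\end{cases}
\]
In both cases $0<S_c\le3/4$. Set $\Gamma(s_c,c)=S_c$, $\Gamma(s_c,\bar c)=0$ and $h(s_c)=1-\delta-S_c/(9M)\ge0$. The row sum is correct, and $\langle R^+;(s_c,c)\rangle\ge M(1-\delta)\delta\ge3/4$. All columns now sum to zero, so $h\in\mathcal H(P_0)$.

Under $\Pi$ the proxies are independent, and $\E_\Pi[R]=\E_{P_0}[R]=0$. Adding one level of $U$ with conditional law $\Pi$ shows that $h\in\mathcal H(P_\varphi)$. Under $P_\varphi$,
\[
Th(z^*)=(1-\varepsilon/4)\delta+(\varepsilon/4)\E[Y]\le\delta+\delta^2.
\]

It remains to complete the law so that the bridge equations hold in both arms. For $\kappa\in[\delta,1]$, let
\[
q(z)=\kappa+(1-\kappa)\frac{I(z=z^*)}{p(z^*)},\qquad \rho(U)=\E[q(Z)\mid U]\ge\delta.
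\]
In arm $1-a$, give $U$ its arm-$a$ law reweighted by $\rho$. Given $U$ in that arm, draw $Y,W,Z$ independently, with $Y$ and $W$ uniform. Let $Z=z^*$ with probability $\delta/\rho(U)$, and otherwise let $Z$ be uniform on the remaining columns. This reproduces the observed law, because $\E[1/\rho(U)\mid A=1-a]=1$. The constant $1/2$ and the function $I(z=z^*)/\delta$ are non-negative outcome and treatment bridge functions for arm $1-a$. Generate the potential outcomes as in the proof of Proposition \ref{prop:set}.

By \eqref{eq:theta}, $\Theta_2$ contains $\kappa\E[Y]+(1-\kappa)Th(z^*)$ for every $\kappa\in[\delta,1]$. This value is at most $\delta+(1-\delta)(\delta+\delta^2)\le2\delta$ at $\kappa=\delta$, and at least $1-2\delta$ at $\kappa=1$. This proves (a).

\medskip
\emph{Step 3: Unsatisfiable formulas.} We prove the following stronger statement, in which $T'$ and $T_0$ denote the operator $T$ under $P'$ and $P_0$:
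\begin{equation}
\label{eq:robust}
\|P'-P_0\|_1\le\varepsilon\ \text{ and }\ h\in\mathcal H(P')\quad\Longrightarrow\quad\min_zT'h(z)\ge1-10\delta.
\end{equation}
Here $P'$ is any law on $\{0,1\}\times\mathcal W\times\mathcal Z$. Part (b) then follows from Proposition \ref{prop:set}.

We first transfer three inequalities from $P'$ to $P_0$. Every row and column has $P'$-probability at least $1/(2\Lambda)$. As $\E_{P'}[h(W)]\le1$, both $h$ and $|R|$ are at most $2\Lambda$. The expectations under $P'$ and $P_0$ of any function bounded by $2\Lambda$ differ by at most $2\Lambda\varepsilon$.

Apply Lemma \ref{lem:box} to $P'$, with $\mathcal S$ the set of cells listed in Step 1. Since $\Lambda(2\Lambda\sqrt\varepsilon+4\Lambda\varepsilon)\le\delta$, we obtain
\begin{equation}
\label{eq:A}
\langle R^\mp;C\times\{z\}\rangle\le\langle R^\pm;\mathcal W_z\times\mathcal Z_C\rangle+\delta.
\end{equation}
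Theorem \ref{thm:lp}(a) and (d), applied to $P'$ with $z=m_j$ and $S=\{g_j,r_j\}$, give
\begin{equation}
\label{eq:B}
\langle R;Z=m_j\rangle\le2N+\Lambda\varepsilon+2\Lambda^2\varepsilon\le2N+\delta\le K\delta.
\end{equation}
Finally, $\{h(W)-T'h(z)\}I(Z=z)$ is bounded by $2\Lambda$ and has mean zero under $P'$. Hence
\begin{equation}
\label{eq:C}
|T_0h(z)-T'h(z)|\le2\Lambda^2\varepsilon\le\delta.
\end{equation}

\emph{Anchors.} Use \eqref{eq:A} with $z=\bar c$, $C=\{s_c\}$, and $R^+$ on the left. If $h(s_c)<1$, it gives $8M(1-\delta)\{1-h(s_c)\}\le9M\delta+\delta=7.2+\delta$. In all cases, therefore,
\begin{equation}
\label{eq:anchor}
\langle R^+;(s_c,c)\rangle=M(1-\delta)\{1-h(s_c)\}^+\le0.91,\qquad h(s_c)\ge1-2\delta.
\end{equation}

\emph{Relays.} The left side of \eqref{eq:B} equals $K\{5(1-\delta)-4h(g_j)-h(r_j)\}$, so
\begin{equation}
\label{eq:relay}
4h(g_j)+h(r_j)\ge5-6\delta.
\end{equation}
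Call $j$ \emph{open} if $h(g_j)>1$. If $j$ is open, then $R^+=0$ in row $g_j$. If it is not, then \eqref{eq:relay} gives $h(r_j)\ge1-6\delta$.

\emph{Variables.} Suppose that both literals of a variable $c$ are open. Use \eqref{eq:A} with $z=c$, with $C$ the two gates, and with $R^-$ on the left. The left side exceeds one, since each of the two cells has mass $1/2$ on $Y=0$. On the right, only $(s_c,c)$ contributes. By \eqref{eq:anchor}, we get $1<0.91+\delta$, which is false. So some assignment makes all open literals true. As $\varphi$ is unsatisfiable, some clause $c$ contains no open literal.

\emph{The unsatisfied clause.} Suppose that $0$ is open. Use \eqref{eq:A} with $z$ equal to this clause $c$, with $C=\{g_0\}$, and with $R^-$ on the left. The left side again exceeds one. On the right, the rows are $g_0$, $s_c$ and the relays of the literals in $c$. The columns are $m_0$ and the clauses. Row $g_0$ contributes nothing, and row $s_c$ contributes at most $0.91$. The relays have at most nine occupied cells in these columns. Each has mass one and contributes at most $6\delta$. Thus $1<0.91+55\delta$, which is false for $\delta\le10^{-3}$. Hence $0$ is not open, and $h(r_0)\ge1-6\delta$.

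\emph{All columns.} We now have $T_0h(z^*)=h(r_0)\ge1-6\delta$. By \eqref{eq:relay}, $T_0h(m_j)\ge1-6\delta/5$. By \eqref{eq:anchor}, $T_0h(\bar c)\ge1-2\delta$. Each column $c\in\mathcal C$ has mass at most $M+5$, so $h\ge0$ gives
\[
T_0h(c)\ge(1-2\delta)\frac{M}{M+5}\ge1-9\delta.
\]
Together with \eqref{eq:C}, these bounds prove \eqref{eq:robust}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
Fix a rational $\delta$ with $2\sigma_0\le\delta\le\min\{2.2\sigma_0,10^{-3}\}$, and run the algorithm on the law from Theorem \ref{thm:hard}. If $\varphi$ is satisfiable, the interval has length at least $1-4\delta\ge0.996$. Otherwise its length is at most $10\delta/(25\sigma_0)\le0.88$. This decides satisfiability in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
For (a), let $n_a$ be the number of observations in arm $a$, let $\widehat P$ be their empirical law, and put $k=2|\mathcal W||\mathcal Z|$. If $n_a=0$, report $[0,1]$. Otherwise, consider all laws $P'$ with $\|P'-\widehat P\|_1\le20\sqrt{k/n_a}$. Report the smallest closed interval containing the endpoints that Proposition \ref{prop:set} assigns to these laws.

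By the Cauchy--Schwarz inequality, the mean of $\|\widehat P-P\|_1$ given $n_a$ is at most $\sqrt{k/n_a}$. By Markov's inequality, the ball contains $P$ with probability at least $0.95$. The procedure is therefore honest.

For the law assigned to $\varphi$ and $n\ge80$, Chebyshev's inequality gives $n_a\ge n/4$ with probability at least $0.95$. If also $n\ge25600k/\varepsilon^2$, the radius is then at most $\varepsilon/4$. This threshold is bounded by a polynomial in $N$. With probability at least $0.9$, the ball has this small radius and contains $P_\varphi$, so all its members are within $\varepsilon$ of $P_0$. For unsatisfiable $\varphi$, statement \eqref{eq:robust} then places the reported interval inside $[1-10\delta,1]$.

For (b), let $E$ be the event that the interval contains $[2\delta,1-2\delta]$. If $\varphi$ is satisfiable, the same observed law arises from full-data laws with $\theta=2\delta$ and with $\theta=1-2\delta$. Honesty implies that $E$ has probability at least $0.9$.

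Suppose that $E$ had probability at most $0.8$ for all but finitely many unsatisfiable formulas. Given $\varphi$, we can construct its table and simulate $n(N)$ observations, to total variation error $0.01$, in randomized polynomial time. Running the procedure on a constant number of independent samples, and comparing the frequency of $E$ with $0.85$, then decides satisfiability with error at most $1/3$. The finitely many exceptions can be stored in the algorithm. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
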